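# A Note on the Price of Feasibility in Fully Non-convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point with a small gradient mapping need not lie in the domain of the regularizer. We ask what it costs to insist that it does. For a convex regularizer the cost is one pass over the data. For a $\delta$-non-convex regularizer, whose proximal operator is available for steps up to $1/\delta$, feasibility can cost the entire benefit of variance reduction. We determine the stochastic first-order oracle (*SFO*) complexity of both tasks in high dimension, offline and online, up to absolute constants, for every step $\gamma\le\min\{\frac1\delta,\frac1{12L}\}$. Offline, the quantity $\kappa=(1-\gamma\delta)^{-1}$ multiplies the cost of a feasible solution, but adds only logarithmically many passes otherwise. At $\gamma=1/\delta$, in polynomially large dimension, the two complexities are $\Theta(n\delta\Delta/\epsilon)$ and $\Theta(n+\sqrt nL\Delta/\epsilon)$. The lower bounds hold for all randomized algorithms.

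## 1 Introduction

The problem studied in this note is

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

The gradients $\nabla f_i$ are $L$-Lipschitz, the initial gap is at most $\Delta$, and $g+\frac\delta2\|\cdot\|^2$ is convex. The regularizer may take the value $+\infty$, so it can encode constraints.

We adopt the model of the SMART+ note [1]. The proximal operator of $g$ is available when its subproblem is convex, that is, for steps up to $1/\delta$. A solution is $\epsilon$-accurate if its gradient mapping satisfies $\mathbb E\|\mathcal G_\gamma(\hat x)\|^2\le\epsilon$.

This definition does not require $g(\hat x)<\infty$. It only places $\hat x$ within $\gamma\sqrt\epsilon$ of $\operatorname{dom}g$ in root mean square. For convex $g$ the distinction is immaterial, since one exact proximal gradient step restores feasibility and multiplies $\|\mathcal G_\gamma\|$ by at most $1+\gamma L$. For non-convex $g$, that step can amplify the gradient mapping by

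$$\kappa:=\frac1{1-\gamma\delta}.$$

The theorems of [1] take $\gamma=\min\{\frac1\delta,\frac1{12L}\}$, so $\kappa=\infty$ whenever $\delta\ge12L$. We ask whether feasible solutions then become harder to find.

One line of research after [1] concerns optimal rates. Recursive gradient estimators [2, 3, 4] achieve $\mathcal O(n+\sqrt nL\Delta/\epsilon)$ offline and $\mathcal O(\epsilon^{-3/2})$ online. Matching lower bounds under mean-square smoothness appear in [3, 4, 5]. Peng, Tang and Jia [6] recently proved the offline lower bound for individually smooth components. These lower bounds involve no regularizer.

A second line, the closest to ours, carries these rates over to non-convex regularizers. Xu, Jin and Yang [7] do so for the measure $\operatorname{dist}(0,\partial F(x))$. The inequality $\|\mathcal G_\gamma(x)\|\le\kappa\operatorname{dist}(0,\partial F(x))$ (cf. [8, Proposition 3.1]) converts their bounds to ours at a loss of $\kappa^2$ offline and $\kappa^3$ online. Driggs et al. [9] bound the gradient mapping directly, but at half the step used by their proximal oracle. In our terms this requires $\kappa\le2$. Neither result covers $\gamma=1/\delta$.

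We distinguish three settings.

1. $g$ is convex.
2. $g$ is $\delta$-non-convex and the output must be *feasible*: $\hat x\in\operatorname{dom}g$.
3. $g$ is $\delta$-non-convex and the output is *free*: $\hat x\in\mathbb R^d$.

The table gives the known rates for the first setting and our tight rates for the other two. Here $\sigma^2$ bounds the variance of a stochastic gradient.

| Settings | Offline | Online |
|---|---|---|
| (1) | $n+\frac{\sqrt nL\Delta}{\epsilon}$ | $\frac{\sigma^2}{\epsilon}+\frac{\sigma L\Delta}{\epsilon^{3/2}}$ |
| (2) [this work] | $n+\min\{\frac n\gamma,\kappa\sqrt nL\}\frac{\Delta}{\epsilon}$ | $\kappa^2\left(\frac{\sigma^2}{\epsilon}+\frac{\sigma L\Delta}{\epsilon^{3/2}}\right)$ |
| (3) [this work] | $n+\frac{\sqrt nL\Delta}{\epsilon}+n\min\left\{\frac{\Delta}{\gamma\epsilon},\frac{\log\min\{\kappa,d\}}{\log(n/(\gamma L))}\right\}$ | $\frac{\kappa^2\sigma^2}{\epsilon}+\frac{\sigma L\Delta}{\epsilon^{3/2}}$ |

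Thus at $\gamma=1/\delta$ no method with feasible output beats full proximal gradient descent, while a slightly infeasible output recovers the convex-regularizer rate in polynomial dimension.

It also follows that, for $\delta\ge12L$, no algorithm attains the guarantees stated in Theorems 1 and 2 of [1]. The proof there (Section 4.4.1) uses a proximal descent inequality with coefficient $1/\gamma$, whereas $\delta$-non-convexity gives only $1/\gamma-\delta/2$.

Section 2 fixes the model and Section 3 gives the algorithms. Sections 4 and 5 treat the offline and online problems, and Section 6 concludes.

## 2 Preliminaries

**Definition 1.** (*$\delta$-Non-convexity*) For $\delta>0$, we call $g$ $\delta$-non-convex if $g+\frac\delta2\|\cdot\|^2$ is convex.

**Assumption 1.** An instance satisfies the following conditions.

- Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.
- The function $g$ is proper, lower semicontinuous and $\delta$-non-convex.
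- The starting point $x_0=0$ satisfies $F(0)-\inf F\le\Delta$.

**Definition 2.** (*Oracles*) Given $(i,x)$, the *SFO* returns $f_i(x)$ and $\nabla f_i(x)$. Given $z$ and $0<\lambda\le1/\delta$, the proximal oracle (*PO*) returns a minimizer $\operatorname{prox}_{\lambda g}(z)$ of $g+\frac1{2\lambda}\|\cdot-z\|^2$ and the value of $g$ there. Ties are broken by a fixed measurable rule.

**Definition 3.** (*Accuracy*) Fix $0<\gamma\le\min\{\frac1\delta,\frac1{12L}\}$ and let

$$\mathcal G_\gamma(x)=\frac1\gamma\left(x-\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))\right).$$

An output $\hat x$ is $\epsilon$-accurate if $\mathbb E\|\mathcal G_\gamma(\hat x)\|^2\le\epsilon$. It is feasible if $g(\hat x)<\infty$ almost surely.

**Definition 4.** (*Complexity*) Consider all randomized algorithms that, on every instance in $\mathbb R^d$, return an $\epsilon$-accurate output and make at most $Q$ *PO* calls in expectation. The *free complexity* is the least worst-case expected number of *SFO* calls among them. The *feasible complexity* is the same quantity for algorithms with feasible output.

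We write

$$\ell=\gamma L\le\tfrac1{12},\qquad K=\frac{\Delta}{\gamma\epsilon}.$$

Replacing each function $\varphi\in\{f_i,g\}$ by $\varphi(\gamma\sqrt\epsilon\,\cdot)/(\gamma\epsilon)$ reduces the problem to

$$\gamma=\epsilon=1,\qquad L=\ell,\qquad\Delta=K,\qquad\delta=1-1/\kappa.$$

All algorithms and proofs use these units, with $P=\operatorname{prox}_g$ and $\mathcal G=\mathcal G_1$. Since $g\ge\inf F-f$, proximal points exist for all steps below $1/\ell$. The letter $C$ denotes absolute constants that may change from line to line, and $c=10^{-4}$ throughout.

## 3 The Algorithms

Algorithm 1 combines the SARAH/PAGE estimator [2, 4] with one of two proximal steps. Its batch size is Poisson, so it can use fewer than one sample per iteration. Offline, a *refresh* is a full gradient and has cost $B=n$.

**Algorithm 1** Main phase

**Require:** $a\ge1$, $N=\lceil K/c\rceil$, $b=\min\{B,100a\ell\sqrt B\}$, $q=b/B$, and a refresh $v_0$ at $x_0$.

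**for** $k=0,\dots,N-1$ **do**

1. Take a step of the chosen type.
   - *Look-ahead* (for $\kappa<\infty$). With $\lambda=(1-\frac1{8\kappa})^{-1}$, set
   $$z_k=x_k-v_k,\qquad y=P(z_k),\qquad y'=\operatorname{prox}_{\lambda g}\big(y+\lambda(z_k-y)\big).$$
   Let $x_{k+1}$ be whichever of $y,y'$ is farther from $x_k$.
   - *Perturbed.* Draw $\zeta_k$ uniformly from $[-\sqrt{c/d},\sqrt{c/d}]^d$. Set $z_k=x_k-v_k+\zeta_k$ and $x_{k+1}=P(z_k)$.
2. With probability $q$, let $v_{k+1}$ be a refresh at $x_{k+1}$. Otherwise draw a multiset $I_k$ of $\operatorname{Poisson}(b)$ independent uniform indices and set
$$v_{k+1}=v_k+\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big).$$

**return** $(x_\tau,z_\tau)$, with $\tau$ uniform on $\{0,\dots,N-1\}$.

The look-ahead call is allowed because $\lambda\le\min\{1/\delta,8/7\}$. Every $x_k$ is feasible.

For a free output we add a second phase. Algorithm 1 has found a point $z_\tau$ near which $P$ behaves well, but the true forward step $x_\tau-\nabla f(x_\tau)$ misses $z_\tau$. We therefore keep $z_\tau$ and move the output toward the solution $x^\circ$ of

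$$x^\circ-\nabla f(x^\circ)=z_\tau.$$

This is the fixed point of the contraction $z_\tau+\nabla f(\cdot)$. Computing it does not involve $g$, and it may be infeasible.

**Algorithm 2** One correction round

**Require:** a point $u_0$ and $m=\lceil\sqrt n\rceil$. Compute $\nabla f(u_0)$.

**for** $j=0,\dots,m-1$ **do** draw a multiset $I_j$ of $m$ independent uniform indices and set

$$u_{j+1}=z_\tau+\nabla f(u_0)+\frac1m\sum_{i\in I_j}\big(\nabla f_i(u_j)-\nabla f_i(u_0)\big).$$

**return** $u_m$.

Using a longer proximal step to control a shorter one is the idea behind [9]. Treating $z$ as the primary variable follows the normal-map approach [10]. Algorithm 2 is SVRG on a well-conditioned problem, where Hannah et al. [11] observed that the gain per pass grows with $n$.

## 4 Complexity Results

**Theorem 1.** (*Offline Complexity*) There is an absolute constant $C_0$ with the following property. Let $K\ge C_0$, $Q\ge C_0K$ and $d\ge(nK/\ell)^{C_0}\log^2Q$. Then for all $n\ge1$ and $\kappa\in(1,\infty]$:

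- **Feasible output.** The complexity is
$$\Theta\left(n+\min\{n,\kappa\ell\sqrt n\}\,K\right).$$
- **Free output.** The complexity is
$$\Theta\left(n+\ell\sqrt n\,K+n\min\left\{K,\frac{\log\min\{\kappa,d\}}{\log(n/\ell)}\right\}\right).$$

The upper bounds hold in every dimension. They also hold without $\delta$-non-convexity, provided that the oracle of Definition 2 is available.

Observe that

$$\frac{n\log K}{\log(n/\ell)}\le2n+\ell K.\tag{1}$$

This is clear if $K\le(n/\ell)^2$, and otherwise $n\log K\le n\sqrt K\le\ell K$. Hence, when $d$ is bounded by a fixed power of $nK/\ell$, the free complexity is $\Theta(n+\ell\sqrt nK)$. For $\kappa=\infty$ this gives the separation stated in the abstract.

### 4.1 Outline of Proofs

The upper bounds rest on the four lemmas below. The lower bounds use a chain of stages, each costing $n/2$ calls, which we build in Section 4.3. All lemmas are proved in Section 4.4.

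**Lemma 1.** (*Descent and Stability*) Let $x\in\operatorname{dom}g$, $z\in\mathbb R^d$ and $e=x-\nabla f(x)-z$. Let $x^+$ be either $P(z)$ or the look-ahead point computed from $(x,z)$, and put $r=\|x^+-x\|$. Then

$$F(x^+)\le F(x)-\tfrac18r^2+3\|e\|^2.\tag{2}$$

For the look-ahead point we also have

$$\|P(z')-x\|\le3r+16\kappa\|z'-z\|\qquad\text{for all }z'.\tag{3}$$

In Algorithm 1, write $r_k=\|x_{k+1}-x_k\|$ and $e_k=x_k-\nabla f(x_k)-z_k$.

**Lemma 2.** (*Main Phase*) Use either look-ahead steps and refreshes of mean squared error at most $c/a^2$, or perturbed steps with exact refreshes and $a=1$. Then the expected *SFO* cost is at most $B+3bN$, and

$$\mathbb Er_\tau^2\le36c,\qquad\mathbb E\|e_\tau\|^2\le2c/a^2,\qquad\mathbb E\|x_\tau-x^\circ\|^2\le3c.$$

**Lemma 3.** (*Correction*) Algorithm 2 makes at most $9n$ calls. Given $u_0$ and $z_\tau$, it satisfies $\mathbb E\|u_m-x^\circ\|^2\le\sqrt{\ell/n}\,\|u_0-x^\circ\|^2$.

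**Lemma 4.** (*Oscillation*) Use perturbed steps as in Lemma 2. For $0<\rho\le1/(2\sqrt d)$, let $O_\rho=\sup_{\|u\|\le\rho}\|P(z_\tau+u)-P(z_\tau)\|$. Then $\mathbb EO_\rho^2\le Cd^{5/2}K\rho$.

### 4.2 Proof of the Upper Bounds

An exact proximal gradient step from a feasible $x$ decreases $F$ by at least $\frac{1-\ell}2\|\mathcal G(x)\|^2$. A uniformly random iterate among the first $\lceil3K\rceil$ is therefore accurate and feasible. This gives $\mathcal O(nK)$ in all cases.

**Feasible output, $\kappa<\infty$.** Use look-ahead steps with $a=\kappa$ and return $x_\tau$. Taking $z'=z_\tau+e_\tau$ in (3), Lemma 2 gives

$$\mathbb E\|\mathcal G(x_\tau)\|^2\le18\,\mathbb Er_\tau^2+512\kappa^2\,\mathbb E\|e_\tau\|^2\le1672c<1.$$

The cost is $\mathcal O(n+\min\{n,\kappa\ell\sqrt n\}K)$.

**Free output, bound in $\kappa$.** Use look-ahead steps with $a=1$, at cost $\mathcal O(n+\ell\sqrt nK)$. Every $\hat x$ satisfies

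$$(1-\ell)\|\hat x-x^\circ\|\le\|\hat x-\nabla f(\hat x)-z_\tau\|\le(1+\ell)\|\hat x-x^\circ\|.\tag{4}$$

With (3), this yields

$$\|\mathcal G(\hat x)\|\le\|x_\tau-x^\circ\|+3r_\tau+19\kappa\|\hat x-x^\circ\|.$$

Since $\sqrt{3c}+18\sqrt c+19\sqrt{3c}<1$, Minkowski's inequality shows that $\hat x$ is accurate whenever

$$\mathbb E\|\hat x-x^\circ\|^2\le3c/\kappa^2.\tag{5}$$

By Lemmas 2 and 3, this holds after $\lceil4\log\kappa/\log(n/\ell)\rceil$ correction rounds started at $x_\tau$.

**Free output, bound in $d$.** Use perturbed steps with $a=1$. Starting at $x_\tau$, run correction rounds until the current point $\hat x$ satisfies $\|\hat x-\nabla f(\hat x)-z_\tau\|\le\rho$. The full gradient computed at the start of each round tests this condition. By (4),

$$\|\mathcal G(\hat x)\|\le2\rho+\|x^\circ-x_\tau\|+r_\tau+O_\rho.$$

Lemmas 2 and 4 show that $\hat x$ is accurate for $\rho=1/(Cd^{5/2}K)$ with $C$ large.

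By (4), Lemma 3 and Markov's inequality, more than $j$ rounds are needed with probability at most $\rho^{-2}(\ell/n)^{j/2}$. The expected number of rounds is thus $\mathcal O(1+\log(dK)/\log(n/\ell))$, and (1) absorbs the $\log K$ term.

The best of these methods attains the bounds of Theorem 1 with $\mathcal O(K)$ *PO* calls. ∎

### 4.3 Proof of the Lower Bounds

Put $\bar\kappa=\max\{1,\kappa/2\}$ and $h=8/\sqrt n$. Fix a finite $\mu\in[1,\bar\kappa]$ and an integer $T\ge1$. A point $x\in\mathbb R^{nT}$ consists of blocks $x_t=(x_{t,1},\dots,x_{t,n})$ for $t=1,\dots,T$. Block $t$ has a *force* $\theta_t$ and a *width* $w_t$. With $C_1$ a large absolute constant, we use two choices.

- **Uniform chain.** For all $t\ge0$, let $\theta_t=\theta=4h/\mu$ and $w_t=w=\max\{4h,C_1\sqrt n\,\theta/\ell\}$.
- **Geometric chain.** Let $p=4C_1\sqrt n/\ell$ and assume $p^{T-1}\le\mu$. For $0\le t\le T$, let $\theta_t=4hp^{T-t}/\mu$ and $w_t=\theta_t/4$.

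In both cases, for $1\le t\le T$,

$$4h/\mu\le\theta_t\le4h,\qquad h/\mu\le w_t\le w_{t-1},\qquad\sqrt n\,\theta_t\le\ell w_{t-1}/C_1.\tag{6}$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. With $R_t=\sqrt n\,w_t$ and $A_0\equiv1$, define *gates* $A_t$ and truncated linear functions $\omega_t$ by

$$A_t(x)=\Psi\Big(\frac1n\sum_{i=1}^n\Psi\big(|x_{t,i}|/w_t\big)\Big),\qquad\omega_t(u)=w_t+u\Big(1-\Psi\Big(\frac{|u|}{2R_{t-1}}\Big)\Big).$$

The components are

$$f_i=-\sum_{t=1}^TH_{t,i},\qquad H_{t,i}(x)=n\theta_tA_{t-1}(x)\,\omega_t(x_{t,i}).$$

They have the following property.

**(Z)** If $A_t,\dots,A_T$ vanish near $x$, then $f_i$ agrees near $x$ with a fixed smooth function $f_i^{(t)}$ of $x_1,\dots,x_{t-1}$ and $x_{t,i}$.

The regularizer is $g(x)=\sum_{t,i}\phi_t(x_{t,i})$, where

$$\phi_t(u)=-\int_0^u\min\left\{(1-1/\mu)(v-\theta_t/4)_+,\,h\right\}dv\quad\text{on }[-\theta_t/4,\;w_t+h],$$

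and $\phi_t=+\infty$ elsewhere. Thus $g$ is $(1-1/\mu)$-non-convex, and $1-1/\mu<\delta$.

Each coordinate starts on a narrow plateau of $\phi_t$ beside a steep slope. Once gate $t-1$ opens, a weak force pushes the forward step off the plateau, and the proximal operator amplifies this push by $\mu$. A free output could cancel the force by stepping backward out of the domain, but a feasible one cannot. In the geometric chain, stepping backward also opens the next gate.

**Lemma 5.** (*Chain*) For $C_1$ large enough, the following hold.

1. Every $f_i$ satisfies $\|\nabla^2f_i\|\le\ell/2$.
2. $F(0)-\inf F\le72T(\sqrt n\,w_1+8)$.
3. Suppose $\|\mathcal G(x)\|\le3$. For the uniform chain with $\mu>1$, suppose also that $x\in\operatorname{dom}g$. Then $A_T(x)=1$.

We hide the chain by a random rotation, following [12, 13].

**Lemma 6.** (*Hiding*) There is an absolute constant $C_2\ge1$ with the following property. Suppose that the bound in Lemma 5(2) is at most $K$ and that $d\ge(\mu nT/\ell)^{C_2}\log Q$. Then the feasible complexity is at least $nT/4$. For the geometric chain, and for the uniform chain with $\mu=1$, so is the free complexity.

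We now choose the parameters. In each case $T\le K$, and the dimension condition follows from that of Theorem 1 when $C_0$ is large.

For the geometric chain, $w_1\le h$, so the gap is at most $1152T$. Take

$$\mu=\min\{\bar\kappa,d^{1/(2C_2)}\},\qquad T=\min\left\{\lfloor K/1152\rfloor,\;1+\lfloor\log\mu/\log p\rfloor\right\}.$$

Since $\log p\le C\log(n/\ell)$, both complexities are

$$\Omega\left(n+n\min\left\{K,\frac{\log\min\{\kappa,d\}}{\log(n/\ell)}\right\}\right).\tag{7}$$

For the uniform chain, $\sqrt n\,w=32\max\{1,C_1\sqrt n/(\mu\ell)\}$. We may therefore take $T=\lfloor c_1K\min\{1,\mu\ell/\sqrt n\}\rfloor$ for a small absolute $c_1>0$. This gives

$$\Omega\left(\min\{n,\mu\ell\sqrt n\}\,K\right).\tag{8}$$

If this $T$ is zero, (8) already follows from the $\Omega(n)$ term in (7). Use $\mu=\min\{\bar\kappa,\sqrt n/\ell\}$ in (8) for feasible outputs, and $\mu=1$ for free outputs. Together with (7), this proves Theorem 1. ∎

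### 4.4 Proof of Lemmas 1–6

#### 4.4.1 Proof of Lemma 1

Let $\Phi(u)=g(u)+\frac12\|u-z\|^2$, so that $y=P(z)$ minimizes $\Phi$. In the look-ahead case put $\eta=1/(8\kappa)$. Expanding squares shows that $y'$ minimizes $\Phi-\frac\eta2\|\cdot-y\|^2$. Also $\|y'-y\|\le2r$. Hence for every $u$,

$$\Phi(u)-\tfrac\eta2\|u-y\|^2\ge\Phi(y')-2\eta r^2\ge\Phi(y)-2\eta r^2.\tag{9}$$

Taking $u=y$ gives $\Phi(y')\le\Phi(y)+r^2/4$. So $\Phi(x^+)\le\Phi(x)+r^2/4$ for both kinds of step. Since $x-z=\nabla f(x)+e$, this implies

$$g(x^+)+\langle\nabla f(x),x^+-x\rangle\le g(x)-\tfrac14r^2+\|e\|r.$$

The descent lemma for $f$ adds at most $r^2/24$, and $\|e\|r\le r^2/12+3\|e\|^2$. This proves (2).

For $u=P(z')$, comparison with $y$ gives $\Phi(u)\le\Phi(y)+\langle z'-z,u-y\rangle$. Inserting this in (9), we get

$$\|u-y\|^2\le4r^2+16\kappa\|z'-z\|\,\|u-y\|.$$

Thus $\|u-y\|\le2r+16\kappa\|z'-z\|$. As $\|y-x\|\le r$, (3) follows. ∎

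#### 4.4.2 Proof of Lemma 2

An iteration costs at most $qB+2b=3b$ calls in expectation. The Poisson increment is conditionally unbiased and has variance at most $\ell^2r_k^2/b$. Let $V_k=\mathbb E\|v_k-\nabla f(x_k)\|^2$, and let $\varsigma$ bound the mean squared error of a refresh. Then $V_0\le\varsigma$ and

$$V_{k+1}\le q\varsigma+(1-q)\Big(V_k+\frac{\ell^2}b\,\mathbb Er_k^2\Big).$$

Unrolling and averaging gives

$$\frac1N\sum_{k<N}V_k\le\varsigma+\frac{(1-q)\ell^2}{qb}\,\mathbb Er_\tau^2\le\varsigma+\frac c{a^2}\,\mathbb Er_\tau^2.$$

The last step holds because either $q=1$ or $qb=10^4a^2\ell^2$. A perturbation is independent and centered, with $\|\zeta_k\|^2\le c$. In both cases of the lemma, therefore,

$$\mathbb E\|e_\tau\|^2\le\frac c{a^2}\big(1+\mathbb Er_\tau^2\big).$$

Summing (2) gives $\frac18\mathbb Er_\tau^2\le c+3\mathbb E\|e_\tau\|^2$. These two inequalities imply the first two claims. Finally, (4) gives $\|x_\tau-x^\circ\|\le\frac{12}{11}\|e_\tau\|$. ∎

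#### 4.4.3 Proof of Lemma 3

The cost is $n+2m^2\le9n$. The conditional mean of $u_{j+1}$ is $z_\tau+\nabla f(u_j)$, and its variance is at most $\ell^2\|u_j-u_0\|^2/m$. So $\mathcal E_j=\mathbb E\|u_j-x^\circ\|^2$ satisfies

$$\mathcal E_{j+1}\le3\ell^2\mathcal E_j+\frac{2\ell^2}m\mathcal E_0.$$

Since $3\ell^2\le1/48$,

$$\mathcal E_m\le\Big(\frac{3\ell^2}{48^{m-1}}+\frac{3\ell^2}m\Big)\mathcal E_0\le\frac{6\ell^2}m\mathcal E_0\le\sqrt{\ell/n}\,\mathcal E_0.\qquad∎$$

#### 4.4.4 Proof of Lemma 4

We use the fact that a convex function is nearly affine around a random point, as in [14]. Condition on $\tau$, $x=x_\tau$ and $v=v_\tau$. The perturbation $\zeta_\tau$ is still uniform on its cube. The function

$$\psi(z)=\sup_y\left\{\langle z,y-x\rangle-\tfrac12\|y\|^2-g(y)\right\}$$

is finite and convex, and $P(z)-x\in\partial\psi(z)$. On the ball of radius $2$ around $x-v$, inequality (2) gives $\|P(z)-x\|\le W$, where

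$$W^2=8(F(x)-\inf F)+24\big(\|v-\nabla f(x)\|+2\big)^2.$$

So $\psi$ is $W$-Lipschitz on this ball, and $O_\rho\le2W$. By (2) and Lemma 2, $\mathbb EF(x_k)-\inf F\le K+6cN$ for each $k<N$. Hence $\mathbb EW^2\le CK$.

Let $t=2\rho\sqrt d\le1$. With $\mathbf e_j$ the coordinate vectors, put

$$J=\sum_{j=1}^d\big[\psi(z_\tau+t\mathbf e_j)+\psi(z_\tau-t\mathbf e_j)-2\psi(z_\tau)\big].$$

Integrate the $j$th summand over the $j$th coordinate of $\zeta_\tau$. It telescopes to two integrals, over intervals of length $t$, of first differences bounded by $tW$. Dividing by the side length $2\sqrt{c/d}$ and summing over $j$, we obtain

$$\mathbb E[J\mid\tau,x,v]\le dt^2W\sqrt{d/c}=400\,d^{5/2}\rho^2W.$$

The convex function $u\mapsto\psi(z_\tau+u)-\psi(z_\tau)-\langle P(z_\tau)-x,u\rangle$ is nonnegative, and is at most $J$ at the points $\pm t\mathbf e_j$. Their convex hull contains the ball of radius $2\rho$. So on the ball of radius $\rho$, its subgradients $P(z_\tau+u)-P(z_\tau)$ have norm at most $J/\rho$. Thus $O_\rho^2\le2WJ/\rho$, and the claim follows by taking expectations. ∎

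#### 4.4.5 Proof of Lemma 5

The constants $C$ in this proof do not depend on $C_1$.

*Part 1.* The inner average in $A_t$ has gradient norm at most $C/R_t$, and its Hessian is diagonal with norm at most $C/R_t^2$. Therefore

$$\|\nabla A_t\|\le\frac C{R_t},\quad\|\nabla^2A_t\|\le\frac C{R_t^2},\quad|\omega_t|\le3R_{t-1},\quad|\omega_t'|\le C,\quad|\omega_t''|\le\frac C{R_{t-1}}.\tag{10}$$

By (6), $\|\nabla^2H_{t,i}\|\le Cn\theta_t/R_{t-1}\le C\ell/C_1$. Each block occurs in at most two terms of $f_i$, so the claim holds for large $C_1$.

*Part 2.* We have $F(0)\le0$. On the domain, $\omega_t\le2w_t+h$ and $\phi_t\ge-h(w_t+h)$. With (6), this gives $F\ge-9nhT(w_1+h)$, which is the stated bound.

*Part 3.* In block $t$, the operator $P$ acts on each coordinate by

$$P_t(z)=\operatorname{proj}_{[-\theta_t/4,\,w_t+h]}\Big(z+\min\{(\mu-1)(z-\theta_t/4)_+,\,h\}\Big).$$

In particular, $P$ is $\mu$-Lipschitz. Since $\theta_t/2+(\mu-1)\theta_t/4\ge h$, we have the implication

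$$u<w_t\ \text{ and }\ z\ge\max\{u,0\}+\theta_t/2\quad\Longrightarrow\quad P_t(z)\ge u+h.\tag{11}$$

Suppose $A_{t-1}(x)=1$, and let $u=x_{t,i}$ satisfy $|u|<w_t$. We claim that $|\mathcal G(x)_{t,i}|\ge h$. Because $\omega_t'(u)=1$, the corresponding coordinate of $x-\nabla f(x)$ is

$$z=u+\theta_t+\beta,\qquad\beta=\theta_{t+1}\frac{\partial A_t}{\partial x_{t,i}}\sum_{j=1}^n\omega_{t+1}(x_{t+1,j}),$$

where $\beta=0$ if $t=T$.

In the geometric chain, $|\partial A_t/\partial x_{t,i}|\le C/(nw_t)$. So (6) and (10) give $|\beta|\le C\sqrt n\,\theta_{t+1}\le w_t=\theta_t/4$. Also $u>-\theta_t/4$, and (11) proves the claim.

In the uniform chain, first let $u<-\theta/2$. Then $x$ is infeasible, so $\mu=1$ by hypothesis. Thus $u<-2h$ while $P_t\ge-h$, and the claim holds.

Now let $u\ge-\theta/2$. Then $u\ge-w/2$, so $\partial A_t/\partial x_{t,i}\ge0$. For $t<T$ we have $x_{t+1,j}\ge-h-|\mathcal G(x)_{t+1,j}|$, and hence

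$$\frac1n\sum_j\omega_{t+1}(x_{t+1,j})\ge w-h-\frac3{\sqrt n}\ge0.$$

So $\beta\ge0$, and (11) again proves the claim.

By the claim, at most $9/h^2<n/4$ indices satisfy $|x_{t,i}|<w_t$. Therefore $A_t(x)=1$. Induction from $A_0\equiv1$ completes the proof. ∎

#### 4.4.6 Proof of Lemma 6

*Embedding.* Let $U\in\mathbb R^{d\times nT}$ have uniformly random orthonormal columns $U_{t,i}$. For a radius $\Lambda$, define

$$f_i^U(x)=\Big(1-\Psi\Big(\frac{\|x\|}{4\Lambda}\Big)\Big)f_i(U^\top x),\qquad g^U(x)=\begin{cases}g(U^\top x),&\|x\|\le\Lambda,\\+\infty,&\text{otherwise.}\end{cases}$$

Let $D$ be the largest norm of a point of $\operatorname{dom}g$. Since $\theta_t\le4h$ and $w_0\le C/\ell$, the quantities $D$, $\sup|f_i|$ and $\sup\|\nabla f_i\|$ are bounded by a fixed power of $nT/\ell$. The cutoff adds at most $C\sup\|\nabla f_i\|/\Lambda+C\sup|f_i|/\Lambda^2$ to the Hessian bound.

We can thus take $\Lambda=(\mu nT/\ell)^C$ so that $\|\nabla^2f_i^U\|\le\ell$ and $\Lambda>2+D+2\mu D$. The embedded instance satisfies Assumption 1, and all its admissible proximal subproblems are strongly convex.

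*The ball creates no new solutions.* We claim that

$$\|\mathcal G^U(x)\|\le2\quad\Longrightarrow\quad\|x\|<2\Lambda\ \text{ and }\ \|\mathcal G(U^\top x)\|\le3,\tag{12}$$

where $\mathcal G^U$ is the embedded gradient mapping. Let $y=x-\mathcal G^U(x)$. Then $\|x\|\le\Lambda+2<2\Lambda$, so the cutoff equals $1$ near $x$ and the forward point is $z=x-U\nabla f(U^\top x)$.

The proximal subproblem is convex and has the strictly feasible point $0$. So the ball constraint has a multiplier $\nu\ge0$, which vanishes unless $\|y\|=\Lambda$, and

$$U^\top y=P(U^\top z-\nu U^\top y),\qquad\nu y_\perp=x_\perp-y_\perp.$$

Here $\perp$ denotes the component orthogonal to the range of $U$. If $\nu>0$, then $\|y_\perp\|\ge\Lambda-D$, so $\nu\le2/(\Lambda-D)$. Hence $\|U^\top y-P(U^\top z)\|\le\mu\nu D\le1$, which proves (12).

*Simulation.* Suppose that an algorithm makes at most $nT/4$ *SFO* calls in expectation on every instance. Put $n'=\lceil n/2\rceil$. Abort the algorithm if it attempts its $(Tn')$th *SFO* call or more than $16Q$ *PO* calls. By Markov's inequality this has probability at most $\frac12+\frac1{16}$.

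We simulate the run while exposing the columns of $U$ gradually. Put $\xi=h/(2\mu)$. A point $x$ *passes* if $|\langle U_{t,i},x\rangle|<\xi$ for every currently unexposed column. By (6), both $\phi_t$ and $\Psi(|\cdot|/w_t)$ vanish on $(-\xi,\xi)$.

- Divide the *SFO* calls into consecutive rounds of $n'$ calls. At the start of round $t$, expose all blocks before $t$.
- On a call $(i,x)$ in round $t$, answer zero if $\|x\|>3\Lambda$. Otherwise test whether $x$ passes, expose $U_{t,i}$, and answer with $f_i^{(t)}$ in place of $f_i$.
- On a *PO* call, delete from $g^U$ the terms $\phi_t$ of the unexposed columns, keeping the ball constraint. Answer with the resulting proximal point and value, and test that point.
- Test the output if its norm is at most $3\Lambda$.

The simulated answers do not depend on the outcomes of the tests.

If all tests pass, every answer is correct. Indeed, before an *SFO* call in round $t$, fewer than $n/2$ columns of block $t$ and none of the later blocks are exposed. So $A_t,\dots,A_T$ vanish near $U^\top x$, and (Z) applies. For a *PO* call, the deleted terms vanish near the returned point. That point is then a local minimizer of the true strongly convex subproblem, and hence its solution.

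Each tested point has norm at most $3\Lambda$ and is determined by the algorithm's seed and the columns exposed so far. Given these, each unexposed column is uniform on the unit sphere of a subspace of dimension at least $d-nT\ge d/2$. By the spherical cap bound, some test fails with probability at most

$$2nT(16Q+nT+1)\exp\Big(-\frac{d\xi^2}{36\Lambda^2}\Big)\le\frac1{16},$$

provided that $C_2$ is large.

*Conclusion.* With probability at least $3/8$, all tests pass and the run is not aborted. Fewer than $n/2$ columns of block $T$ are then exposed, so either $\|\hat x\|>3\Lambda$ or $A_T(U^\top\hat x)=0$. If $\hat x$ is feasible, then $U^\top\hat x\in\operatorname{dom}g$. In each case of the lemma, (12) and Lemma 5(3) now force $\|\mathcal G^U(\hat x)\|>2$. Thus $\mathbb E\|\mathcal G^U(\hat x)\|^2\ge3/2$, and the algorithm fails for some $U$. ∎

## 5 Online Variant

In the online problem, $f=\mathbb E_if_i$ and the number of components is unbounded. The algorithm draws independent indices and may query each drawn component at any points.

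**Assumption 2.** (*Variance*) For every $x$, $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

In normalized units, $\sigma$ becomes $s=\sigma/\sqrt\epsilon$.

**Theorem 2.** (*Online Complexity*) For a large absolute constant $C_0$, let $K,s\ge C_0$ and $Q\ge C_0K$. If $\kappa<\infty$ and $d\ge(\kappa sK/\ell)^{C_0}\log Q$, the following hold.

- **Feasible output.** The complexity is $\Theta(\kappa^2s^2+\kappa^2\ell sK)$.
- **Free output.** The complexity is $\Theta(\kappa^2s^2+\ell sK)$.

The upper bounds hold in every dimension. If $\kappa=\infty$, both complexities tend to infinity with $d$ when the other parameters are fixed.

### 5.1 Proof of Theorem 2

*Upper bounds.* Let a refresh average $B=\lceil a^2s^2/c\rceil$ stochastic gradients. Then Lemma 2 applies to look-ahead steps, and Algorithm 1 costs $\mathcal O(a^2s^2+a^2\ell sK)$. Taking $a=\kappa$ gives the feasible bound, as in Section 4.2.

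For a free output take $a=1$. Starting from $u_0=x_\tau$, let $u_{j+1}$ be $z_\tau$ plus an average of $\lceil4^{j+2}s^2/c\rceil$ stochastic gradients at $u_j$. Then $\mathcal E_j=\mathbb E\|u_j-x^\circ\|^2$ satisfies $\mathcal E_{j+1}\le\ell^2\mathcal E_j+c\,4^{-j-2}$, so $\mathcal E_j\le3c\,4^{-j}$. Condition (5) holds after $\lceil\log_2\kappa\rceil$ steps, which cost $\mathcal O(\kappa^2s^2)$ in total.

*Lower bounds.* We use the uniform distribution on the $n$ components of a chain, where $n$ is now ours to choose. To keep the variance independent of $T$, we switch off the noise of completed stages, adapting a device from [5]. In the uniform chain, let

$$E_{t,i}=H_{t,i}-\frac1n\sum_jH_{t,j},\qquad S_t=\sum_{k=t}^TA_k,\qquad M_t=1-\Psi(S_t),$$

and replace $f_i$ by $\tilde f_i=f-\sum_tM_tE_{t,i}$.

**Lemma 7.** (*Masked Chain*) The functions $\tilde f_i$ have average $f$ and satisfy (Z). For $C_1$ large enough, $\|\nabla^2\tilde f_i\|\le\ell/2$ and $\|\nabla\tilde f_i-\nabla f\|\le C\sqrt n/\mu$.

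The geometric chain with $T=1$ obeys the same deviation bound without a mask, since there $\|\nabla f_i\|\le Cn\theta_1\le C\sqrt n/\mu$.

The mask leaves $f$ and $g$ unchanged, so Lemma 5 and the proof of Lemma 6 still apply. Enlarging the exponent in $\Lambda$ preserves the deviation bound under the embedding. Assumption 2 therefore holds for $n=\lfloor c_2\mu^2s^2\rfloor$, with $c_2>0$ a small absolute constant. The offline oracle can simulate the online one, so the lower bound of Lemma 6 transfers.

The one-stage geometric chain gives $\Omega(n)=\Omega(\mu^2s^2)$ for both kinds of output. The masked chain gives (8), which now reads $\Omega(\mu^2\ell sK)$. This holds for feasible outputs with any admissible $\mu$, and for free outputs with $\mu=1$. Taking $\mu=\bar\kappa$ wherever allowed proves both lower bounds. If $\kappa=\infty$, then $\mu$ can be taken arbitrarily large as $d$ grows. ∎

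### 5.2 Proof of Lemma 7

The average is $f$ because $\sum_iE_{t,i}=0$. Suppose that $A_t,\dots,A_T$ vanish near $x$. Then, near $x$, the stages after $t$ contribute nothing to $\tilde f_i$. Stage $t$ contributes $-H_{t,i}$ because $M_t=1$, and the earlier stages involve only blocks before $t$. This is (Z).

Write $R=\sqrt n\,w$ and $\alpha=n\theta=32\sqrt n/\mu$. Each $A_t$ is nonnegative with Hessian norm at most $C/R^2$, so $\|\nabla A_t\|^2\le CA_t/R^2$. With (10), this gives

$$|E_{t,i}|\le C\alpha RA_{t-1},\qquad\|\nabla E_{t,i}\|\le C\alpha\sqrt{A_{t-1}},\qquad\|\nabla^2E_{t,i}\|\le C\alpha/R.$$

Fix $x$ and let $\mathcal T=\{t:S_t(x)<1\}$. For $t\notin\mathcal T$, the mask $M_t$ vanishes near $x$. The set $\mathcal T$ is a final segment of $\{1,\dots,T\}$, so $\sum_{t\in\mathcal T}A_{t-1}\le2$.

The gates depend on disjoint blocks, so $\|\nabla S_t\|^2\le CS_t/R^2$ and $\|\nabla^2S_t\|\le C/R^2$. For $t\in\mathcal T$ it follows that $\|\nabla M_t\|\le C/R$ and $\|\nabla^2M_t\|\le C/R^2$.

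Let $u$ be a unit vector. Since $E_{t,i}$ depends only on blocks $t-1$ and $t$, the bounds above and the Cauchy–Schwarz inequality give

$$\sum_{t\in\mathcal T}|E_{t,i}|\le C\alpha R,\qquad\sum_{t\in\mathcal T}|\langle\nabla E_{t,i},u\rangle|\le C\alpha,\qquad\sum_{t\in\mathcal T}|u^\top\nabla^2E_{t,i}\,u|\le\frac{C\alpha}R.$$

By the product rule, $\|\nabla(\tilde f_i-f)\|\le C\alpha$ and $\|\nabla^2(\tilde f_i-f)\|\le C\alpha/R$. Section 4.4.5 gives $\|\nabla^2f\|\le C\alpha/R$, and (6) gives $\alpha/R\le\ell/C_1$. These constants $C$ do not depend on $C_1$, so the lemma follows. ∎

## 6 Conclusion

We determined the high-dimensional *SFO* complexity of making the gradient mapping small in fully non-convex composite optimization. It depends on how close $\gamma$ is to the largest available proximal step, and on whether the output must be feasible. At $\gamma=1/\delta$, a feasible output requires as many gradients as proximal gradient descent. An output that may miss the domain by $\gamma\sqrt\epsilon$ costs only $\mathcal O(\log d)$ passes more than in the case of a convex regularizer.

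The lower bounds concern the gradient mapping and a regularizer accessed through its oracle. They do not apply to the measure $\operatorname{dist}(0,\partial F)$, and the dependence on $\kappa$ disappears if the proximal operator can also be computed at step $2\gamma$. The feasible complexity in small dimension remains open.

## 7 References

1. A note on fully non-convex composite optimization. Manuscript, May 24, 2018.

2. Lam M. Nguyen, Jie Liu, Katya Scheinberg, Martin Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

3. Cong Fang, Chris Junchi Li, Zhouchen Lin, Tong Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

4. Zhize Li, Hongyan Bao, Xiangliang Zhang, Peter Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

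5. Yossi Arjevani, Yair Carmon, John C. Duchi, Dylan J. Foster, Nathan Srebro, Blake Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

6. Yuxing Peng, Zhiqing Tang, Weijia Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

7. Yi Xu, Rong Jin, Tianbao Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672.

8. Shenghan Mei. Tight stationarity transfer and repeatability for inexact proximal-gradient methods. arXiv:2610.38310.

9. Derek Driggs, Junqi Tang, Jingwei Liang, Mike Davies, Carola-Bibiane Schönlieb. SPRING: a fast stochastic proximal alternating method for non-smooth non-convex optimization. arXiv:2002.12266.

10. Junwen Qiu, Li Jiang, Andre Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.

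11. Robert Hannah, Yanli Liu, Daniel O'Connor, Wotao Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

12. Blake Woodworth, Nathan Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

13. Yair Carmon, John C. Duchi, Oliver Hinder, Aaron Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

14. Yin Tat Lee, Aaron Sidford, Santosh S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
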